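# The Price of `time_up`: A Tight Lower Bound for Deadline-Triggered Federated Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server can aggregate when a fixed number $K$ of updates has arrived, or wait for a deadline and average everything it has. We show that the second rule can be far worse, even if it always has at least $K$ updates. We consider convex $L$-smooth clients with a $\mu$-strongly convex mean, uniform sampling, one local step, no staleness, and a fixed step size $\gamma\le1/(8L)$. The error floor is the limsup of the expected excess loss of the last iterate. Let $\kappa=L/\mu$ and $\varepsilon=\gamma\sigma^2/K$, where $\sigma^2$ is the gradient variance at the optimum.

For every large $\kappa$ we construct a high-dimensional instance on which every fixed count $K'\ge K$ has floor $O(\varepsilon/\sqrt\kappa)$, while a periodic schedule with counts $K$ and $2K$ has floor $\Omega(\varepsilon\log\kappa)$. Any fixed relative fluctuation of the count suffices. When $\gamma L\le K/(56\ln 2\kappa)$, the ratio $\sqrt\kappa\log\kappa$ is the largest possible up to constants. For sufficiently small steps, the separation persists with local training and bounded staleness.

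## 1 Introduction

FederatedScope [1] lets the user choose the event that triggers aggregation. The event `goal_achieved` fires after a prescribed number of updates. The event `time_up` fires at a deadline, and the server then aggregates if it has enough updates. Proposition 1 of [1] covers both events with one last-iterate bound, in which the number of aggregated updates does not appear. Its floor is

$$3\kappa\gamma\,(\sigma_l^2+\sigma_g^2+C_g)\Big[\gamma L(\tau_{\max}^2+1)+\tfrac12\Big].\tag{1}$$

Here $\gamma=Q\eta$ for $Q$ local steps of size $\eta$, the constants $\sigma_l^2,\sigma_g^2,C_g$ bound the local variance, global variance and squared gradients, and $\tau_{\max}$ bounds the staleness.

One might hope to sharpen (1) by reducing `time_up` to `goal_achieved`. If at least $K$ updates always meet the deadline, then every aggregate is unbiased and has no more variance than with goal $K$. We determine how badly this reduction can fail. Two effects combine.

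(1) **A fixed goal can be much better than its worst case.** Its floor is at most $4\varepsilon$, but can be of order $\varepsilon/\sqrt\kappa$.

(2) **A varying count can be worse than the worst case of a fixed goal.** Its floor can be of order $\varepsilon\log\kappa$, although clients are always drawn from the same distribution.

**Contributions.** In the model of Section 2.1 and for large $\kappa$: (1) We construct a single instance with both effects, on which a deadline schedule loses a factor $\Omega(\sqrt\kappa\log\kappa)$ against *every* fixed goal $K'\ge K$. (2) We prove a matching upper bound when $\gamma L\le\min\{1/8,K/(56\ln2\kappa)\}$. (3) We extend the lower bound, for small steps, to any number of local steps and any bounded staleness.

## 2 Preliminary

### 2.1 Problem Definition

An *instance* consists of convex $L$-smooth losses $F_1,\dots,F_M$ on a Euclidean space, whose mean $F$ is $\mu$-strongly convex, and a starting point $\theta_0$. Let $\theta^*$ minimize $F$, and put

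$$\Delta(\theta)=F(\theta)-F(\theta^*),\qquad \sigma^2=\frac1M\sum_i\|\nabla F_i(\theta^*)\|^2>0 .$$

A *schedule* is a deterministic sequence $\mathbf K=(K_t)$ of positive integers, called *counts*. The server runs

$$\theta_{t+1}=\theta_t-\frac{\gamma}{K_t}\sum_{j=1}^{K_t}\nabla F_{i_{t,j}}(\theta_t),\tag{2}$$

where the $i_{t,j}$ are independent and uniform. The *floor* is $\mathcal E(\mathbf K)=\limsup_t\mathbb E\,\Delta(\theta_t)$. We write $\mathcal E(K)$ for the constant schedule, and set $\varepsilon=\gamma\sigma^2/K$.

Recursion (2) describes a server that drops late updates, when response times are independent of the sampled clients. Constant schedules correspond to `goal_achieved`. Schedules with $K_t\ge K$ correspond to `time_up` with minimum feedback $K$.

### 2.2 Related Works

**Comparisons with last-iterate upper bounds.** Logarithmic last-iterate bounds go back to Shamir and Zhang [2], whose suffix averaging we use. Smooth versions appear in [3, 4, 5]. For a fixed count, (2) is a contracting Markov chain [6], and lower bounds on its mean-square error appear in [7]. Our Proposition 2 adapts these standard tools. Its role is to certify that the construction is optimal.

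**Comparisons with last-iterate lower bounds.** Harvey et al. [8] showed that a logarithm is necessary for non-smooth losses, and our triangular family of affine functions is modeled on theirs. Beretta et al. [9] give sharp constant-step bounds for Lipschitz losses. For smooth convex losses, Grimmer and Shen [10] give exact worst-case bounds. Their example is a sum of Huber functions in which the noise of each step hits its own coordinate, with a slope tuned to that step.

We also use fresh coordinates. However, the oracles in [9, 10] may change the noise distribution from step to step. Here the client distribution is fixed and only the sample size changes. Moreover, those results maximize the error over instances, whereas we need the largest and the smallest possible floors on the same instance. We do not settle the question in [5] about logarithms at a fixed batch size.

**Comparisons with batch-size analyses.** In the least-squares model of Bordelon and Pehlevan [11], a larger batch can only reduce the expected loss. We know of no earlier separation between a fluctuating batch size and all fixed batch sizes above its minimum.

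## 3 Design of the Hard Instance

### 3.1 Overview

The objective has two components.

- The **detector** has many coordinates. Each sampled client displaces one of them, and the displacement then decays slowly. A convex statistic $w$ adds up what remains. A round with a larger count contributes less to $w$ in total, but more at large ages. So no constant count $K'\ge K$ raises $w$ appreciably, whereas a short burst of extra feedback raises it for a long time afterwards.
- The **ratchet** has $\Theta(\log\kappa)$ coordinates with geometrically separated speeds. It stays at rest while $w$ is low. When $w$ alternates between high and low in ever shorter phases, each phase adds order $\varepsilon$ to the loss.

Fix $\delta\in(0,1]$ and positive integers with $(1+\delta)K\le K^+\le2K$. Assume $\gamma L\le1/8$, and put

$$\ell=\gamma L,\qquad m=\gamma\mu,\qquad D=\lceil\sqrt\kappa/\ell\rceil,\qquad \nu=1/D .$$

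Then

$$\nu\le\ell\kappa^{-1/2},\qquad \kappa^{-1/2}\le m/\nu\le2\kappa^{-1/2}.\tag{3}$$

In the construction, $\kappa$ is large in terms of $\delta$. All $o(1)$ terms refer to $\kappa\to\infty$ and are uniform in $K,K^+,\ell$.

### 3.2 The Detector

Let $\phi$ be the even $C^2$ function with $\phi(x)=x^2/2+x^4/4$ for $|x|\le2$ and $\phi''=13$ elsewhere. It satisfies $1\le\phi''\le13$, $\phi(x)\ge x^2/2$ and $\phi'^2\le26\phi$. Define

$$w(z)=\frac{\nu}{K}\sum_i\phi(z_i).$$

For $p\in[0,2]$, $s\in(0,2]$ and integers $j\ge0$, let

$$R_p(x)=(1-m)x-p\nu\phi'(x),\qquad b_{s,p}(j)=\frac{2\nu}{s}\,\phi\big(R_p^j(s)\big),$$

$$W_s(p)=\sum_{j\ge0}b_{s,p}(j),\qquad w_0=W_2(1).$$

The quantity $b_{s,p}(j)$ will be the contribution to $w$ of a round of age $j$ and count $2K/s$. The map $R_p$ is odd and increasing. For $x\ge0$ it is nonincreasing in $p$, and $0\le R_p(x)\le(1-m-p\nu)x$.

The continuous analogue of $b_{s,1}$ is $\Gamma_s(t)=\frac2s\phi(X_s(t))$, where $X_s'=-\phi'(X_s)$ and $X_s(0)=s$. Differentiation shows that

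$$\frac{X_s(t)^2}{1+X_s(t)^2}=\frac{s^2}{1+s^2}\,e^{-2t}.$$

Hence $e^{2t}\Gamma_s(t)\to s/(1+s^2)$ as $t\to\infty$, uniformly for $s\in[1,2]$. This limit is strictly decreasing on $[1,2]$. So there is a positive integer $t_0$ such that $\Gamma_s>\Gamma_2$ on $[t_0,\infty)$ for all $s\in S:=[1,2/(1+\delta)]$.

Put $P=10^6(t_0+1)$. By compactness, choose $\omega\in(0,1/10]$ with

$$\Gamma_s(t)-\Gamma_2(t)\ge5\omega\qquad(s\in S,\ t_0\le t\le P).\tag{4}$$

The constants $t_0,P,\omega$ depend only on $\delta$.

### 3.3 The Ratchet

We use the smoothed maximum [12]

$$\operatorname{smax}(v)=\max_{\pi\in\text{simplex}}\big\{\langle\pi,v\rangle+\tfrac14(1-\|\pi\|^2)\big\}.$$

It is convex and nondecreasing, is at least $\max_jv_j$, and commutes with adding a constant to all entries. Its gradient is the maximizer $\pi$, which is $2$-Lipschitz in $v$. The optimality conditions give $\pi_j=0$ whenever $v_j\le\max_i v_i-\frac12$.

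Let $n=\lfloor\frac18\log_{1000}\kappa\rfloor$. For $u\in\mathbb R^n$, with the convention $u_0=1$, define

$$A_j(u)=1-u_j+\sum_{i=0}^{j-1}(4u_i-3)\qquad(0\le j\le n),$$

$$\Psi_q(u)=\operatorname{smax}_{\,0\le j\le n}\big(A_j(u)-3\cdot\mathbf 1[j\not\equiv q \bmod 2]\big)\qquad(q=0,1),$$

$$G(u,w)=\operatorname{smax}\big(\Psi_0(u),\ \Psi_1(u)+8(w-w_0)/\omega-12\big).$$

Since $|\Psi_0-\Psi_1|\le3$, for every $u$ we have

$$G=\begin{cases}\Psi_0(u)&\text{if }w\le w_0+\omega,\\ \Psi_1(u)+8(w-w_0)/\omega-12&\text{if }w\ge w_0+2\omega.\end{cases}\tag{5}$$

The gradients agree in these regions too.

### 3.4 Clients and Schedule

Put $\lambda=\omega^2/8$, $\alpha=100/\sqrt\kappa$, and $N_k=1000^{2n-k}PD$ for $1\le k\le n$. Let $h$ vanish on $(-\infty,w_0-\alpha]$, with $h'$ rising linearly to $1$ at $w_0$ and equal to $1$ afterwards. For $x=(y,z)\in\mathbb R^n\times\mathbb R^d$, set $u_j=y_j/\sqrt{K\lambda N_j}$ and

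$$f(x)=K\big[h(w(z))+\lambda G(u,w(z))\big]+\frac m2\|x\|^2 .\tag{6}$$

The dimension $d$ is chosen in Appendix A.3. With $J=\gamma\sigma/(2K)$, let $F(\theta)=(J^2/\gamma)f(\theta/J)$. There are $M=2d$ clients, with losses $F(\theta)\pm\sigma\langle e_i,\theta\rangle$, where $e_1,\dots,e_d$ are the detector basis vectors. We start at $\theta_0=0$.

A *block* consists of $D$ rounds with count $K^+$ followed by $(P-1)D$ rounds with count $K$. The *pattern* consists of phases $k=1,\dots,n$ of lengths $N_k$. Odd phases are concatenations of blocks, and even phases have constant count $K$. The total length $T_*$ is at most $\kappa^{1/4}PD$, so $mT_*=o(1)$.

### 3.5 Convergence Analysis

**Proposition 1.** *There is an absolute constant $C$, and for each $\delta\in(0,1]$ there are $c_\delta,\kappa_\delta>0$, with the following property. Let $\kappa\ge\kappa_\delta$, $\sigma>0$, $0<\gamma L\le1/8$ and $(1+\delta)K\le K^+\le2K$. Then there are an instance with $\theta_0=\theta^*$ and a finite word over $\{K,K^+\}$ such that:*

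*(a) $\mathcal E(K')\le C\varepsilon/\sqrt\kappa$ for every integer $K'\ge K$.*

*(b) Under any schedule, $\mathbb E\Delta(\theta_T)\ge c_\delta\,\varepsilon\ln\kappa$ whenever the counts just before round $T$ spell the word.*

*(c) Each $F_i-F$ is linear with gradient norm $\sigma$, and $\|\nabla F_i(\theta_t)\|\le C\sigma$ on every trajectory.*

Part (b) bounds the floor of every schedule that contains the word infinitely often. This includes a periodic schedule. It also includes almost every realization of i.i.d. counts that take both values with positive probability.

**Proposition 2.** *Consider any instance, with $0<\gamma L\le1/8$.*

*(a) $\varepsilon/(9\sqrt\kappa)\le\mathcal E(K)\le4\varepsilon$.*

*(b) If all $K_t\ge K$, then $\limsup_T\frac1T\sum_{t<T}\mathbb E\Delta(\theta_t)\le4\varepsilon$.*

*(c) If all $K_t\ge K$ and $\gamma L\le K/(56\ln2\kappa)$, then $\mathcal E(\mathbf K)\le121\,\varepsilon\ln2\kappa$.*

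The proofs are in Appendices A and B. Together they give the order of the worst-case ratio.

**Corollary 3.** *For large $\kappa$, every $K\ge1$, and $0<\gamma L\le\min\{1/8,\ K/(56\ln2\kappa)\}$,*

$$\sup_{\text{instances}}\ \sup_{\mathbf K:\ K_t\ge K}\ \frac{\mathcal E(\mathbf K)}{\mathcal E(K)}=\Theta(\sqrt\kappa\,\log\kappa).$$

*The same holds if the schedules are restricted to counts in $\{K,2K\}$ and the denominator is replaced by $\sup_{K'\ge K}\mathcal E(K')$.*

## 4 Consequences for FederatedScope

### 4.1 Supporting Local Training and Staleness

Consider the full recursion analyzed in [1], with the aggregated clients uniform as in (2). Each client starts from a global model at most $\tau$ rounds old and takes $Q$ gradient steps of size $\gamma/Q$. The server adds the mean displacement. The staleness values are otherwise arbitrary.

**Proposition 4.** *Under the hypotheses of Proposition 1, suppose also that $\gamma L\le1/(16K\kappa^5(\tau+1)^2)$. Then parts (a) and (b) hold for this recursion, for every $Q$, after changing the constants.*

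The proof is in Appendix C.

### 4.2 How Far the Bound Can Be Improved

A global gradient bound is incompatible with strong convexity, so we read $C_g$ in (1) as a bound along trajectories. Take $K=1$, $K^+=2$, $Q=1$ and $\tau_{\max}=0$. On our instance, Proposition 1(c) makes (1) of order $\kappa\gamma\sigma^2$, and Proposition 1(b) gives a floor of at least a constant times $\gamma\sigma^2\log\kappa$.

Thus the factor $\kappa$ in (1) cannot be replaced by $o(\log\kappa)$. Under the hypotheses of Proposition 2, it can be replaced in the limiting error by $O(\log\kappa)$ for `time_up` and by $O(1)$ for `goal_achieved`.

## 5 Conclusions

With plain averaging and a fixed step in the range of Corollary 3, accepting extra feedback can multiply the last-iterate floor by $\Theta(\sqrt\kappa\log\kappa)$, and by no more. Neither biased participation nor staleness is needed.

This is a worst-case statement about recurring peaks of the expected loss, whose time average stays $O(\varepsilon)$. The instance depends on $\gamma$ and $K$, its dimension is large, and the threshold $\kappa_\delta$ from our proof is enormous. The ratio in fixed dimension remains open.

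## A Proof of Proposition 1

### A.1 Properties of the Objective

**Lemma 1.** *Uniformly in $s\in(0,2]$, we have $W_s(1)=\|\Gamma_s\|_{L^1}+O(\kappa^{-1/2})$. Moreover, $\|\Gamma_s\|_{L^1}$ increases with $s$ and equals $\frac12+\frac{\ln5}8$ at $s=2$. In particular, $w_0\in[\frac12,\frac34]$ and $W_s(1)\le w_0+O(\kappa^{-1/2})$.*

*Proof.* On $[0,2]$, the function

$$\chi(x)=\frac{\phi(x)}{\phi'(x)}=\frac x4+\frac{x}{4(1+x^2)}$$

is increasing and $\frac12$-Lipschitz. A change of variables gives $\|\Gamma_s\|_{L^1}=\frac2s\int_0^s\chi$. This increases with $s$ and has the stated value at $2$.

Let $x_j=R_1^j(s)$. Since $\phi'(x_j)\ge x_j$,

$$\nu\phi'(x_j)\le x_j-x_{j+1}\le(1+m/\nu)\,\nu\phi'(x_j).$$

By (3), $\nu\phi(x_j)=(1+O(\kappa^{-1/2}))\chi(x_j)(x_j-x_{j+1})$. The points $x_j$ partition $(0,s]$ with mesh $O(\kappa^{-1/2})$. So $\sum_j\nu\phi(x_j)=\int_0^s\chi+O(s\kappa^{-1/2})$. Multiply by $2/s$. ∎

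Formula (6) also defines $f$ for square-summable $z$ with countably many coordinates.

**Lemma 2.** *In finite or countable dimension, $f$ is $m$-strongly convex and $\ell$-smooth, with minimum $f(0)=0$.*

*Proof.* The functions $h$ and $G$ are convex and nondecreasing in $w$, and $w(z)$ is convex. This gives strong convexity.

We have $A_0\equiv0$ and $A_j(0)=5-3j$ for $j\ge1$. So at $u=0$ every other entry in $\Psi_0$ is at most $-1$, and $\Psi_0(0)=0$, $\nabla\Psi_0(0)=0$. By (5), $f(0)=0$ and $\nabla f(0)=0$.

The gradient of $f$ is locally Lipschitz. It therefore suffices to bound the second derivative almost everywhere on each unit-speed line. Along such a line,

$$\|\dot u\|^2\le\frac{\nu}{K\lambda},\qquad \dot w^2\le\frac{26\nu w}{K},\qquad 0\le\ddot w\le\frac{13\nu}K .$$

There are four contributions.

- The quadratic term contributes $m=\ell/\kappa$.
- The term $Kh''\dot w^2$ vanishes for $w>w_0$, so it is at most $26\nu/\alpha\le0.26\ell$.
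- The term $K(h'+\lambda\partial_wG)\ddot w$ is at most $26\nu$.
- The gradient of $G$ is $O_\delta(n^2)$-Lipschitz. For $w\ge1$, (5) shows that $G$ is a function of $u$ plus an affine function of $w$. So the curvature of $G$ contributes $O_\delta(n^2\nu)$.

By (3), the sum is at most $(0.26+o(1))\ell$. ∎

### A.2 Runs with Fresh Coordinates

In the variable $x=\theta/J$, we have $\Delta(\theta)=\varepsilon f(x)/(4K)$, and (2) becomes

$$x_{t+1}=x_t-\nabla f(x_t)+\frac{2K}{K_t}\sum_{j=1}^{K_t}\xi_{t,j},\tag{7}$$

where the $\xi_{t,j}$ are uniform on $\{\pm e_1,\dots,\pm e_d\}$. Write $w_t=w(z_t)$. The gradient step acts by

$$z_i\mapsto R_{p_t}(z_i),\qquad u_j\mapsto(1-m)u_j-\frac{\partial_{u_j}G}{N_j},\tag{8}$$

where $p_t=h'(w_t)+\lambda\partial_wG\in[0,1+\omega]$.

An *ideal run* is a solution of (7) for $t\in\mathbb Z$, with detector coordinates indexed by $\mathbb Z\times\mathbb N$ and with $\xi_{t,j}=e_{(t,j)}$. It involves no randomness.

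**Lemma 3.** *For every constant count $K'\ge K$ there is an ideal run with $y_t=0$ and constant value $f(x_t)=O(K/\sqrt\kappa)$. For $K'=K$ it can be chosen with $w_t=w_0$ and $p_t=1$.*

*Proof.* Let $s=2K/K'$. Since $m>0$, the function $W_s$ is continuous on $[0,1]$. So $p\mapsto h'(W_s(p))$ has a fixed point $p\in[0,1]$. For $s=2$ we take $p=1$. If $p<1$, then $W_s(p)<w_0$. If $p=1$, Lemma 1 applies. In both cases,

$$W_s(p)\le w_0+O(\kappa^{-1/2})\le w_0+\omega .$$

At time $t$, give the coordinates $(t-1-j,i)$ with $j\ge0$ and $i\le K'$ the value $R_p^j(s)$. Set all other coordinates, including $y$, to zero. Then $w_t=W_s(p)$, and $G$ and its gradient vanish by (5). Hence $p_t=p$ and (7) holds.

Finally, $h(w_t)=O(\kappa^{-1/2})$ and $\frac m2\|z_t\|^2\le mKw_t/\nu=O(K/\sqrt\kappa)$. ∎

Let $(0,z_t^\circ)$ be this run for $K'=K$. Define the *driven run* to agree with it for $t\le0$, and to follow the pattern in rounds $0,\dots,T_*-1$. Call a round $t$ *good* if it lies in an odd phase and $w_t\ge w_0+2\omega$, or in an even phase and $w_t\le w_0+\omega$.

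**Lemma 4.** *In the driven run, all but $10^{-6}N_k$ rounds of phase $k$ are good.*

*Proof.* **Odd phases.** Let $s=2K/K^+\in S$. Suppose that $t$ is at least $(t_0+1)D$ rounds past the start of its block. This excludes a fraction $10^{-6}$ of the phase.

Let $\mathcal J=\{j\ge0:K_{t-1-j}=K^+\}$. This set lies in $[t_0D,\infty)$ and contains $D$ consecutive integers below $PD$. By (8) and the monotonicity of $R_p$,

$$w_t\ge\sum_{j\notin\mathcal J}b_{2,1+\omega}(j)+\sum_{j\in\mathcal J}b_{s,1+\omega}(j).$$

The map $R_p$ is the Euler step of size $\nu$ for $X'=-p\phi'(X)-(m/\nu)X$. By (3), the step functions $v\mapsto D\,b_{s',p}(\lfloor Dv\rfloor)$ converge to $\Gamma_{s'}(pv)$ on bounded intervals, uniformly in $s',p\in[1,2]$. They are all $O(e^{-2v})$, so they also converge uniformly in $L^1(0,\infty)$.

Since $\Gamma_{s'}$ is decreasing,

$$\big\|\Gamma_{s'}-\Gamma_{s'}((1+\omega)\,\cdot)\big\|_{L^1}=\frac{\omega}{1+\omega}\|\Gamma_{s'}\|_{L^1}\le\omega .$$

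Put $I=\bigcup_{j\in\mathcal J}[j/D,(j+1)/D)$. It lies in $[t_0,\infty)$, where $\Gamma_s>\Gamma_2$, and contains a unit subinterval of $[t_0,P]$. Lemma 1 and (4) give

$$w_t\ge\|\Gamma_2\|_{L^1}+\int_I(\Gamma_s-\Gamma_2)-2\omega-o(1)\ge w_0+3\omega-o(1).$$

So $t$ is good.

**Even phases.** Put $\zeta_t=z_t-z_t^\circ$. By (8), both $\|z_t\|^2$ and $\|z_t^\circ\|^2$ are at most $4K\sum_j(1-m)^{2j}\le4K/m$. So $\|\zeta_t\|^2\le16K/m$ at the start of the phase.

For $t$ in the phase, write

$$g(z)=f(y_t,z)=U(w(z))+\tfrac m2\|z\|^2 .$$

The function $U$ is convex, and $U'(w_0)=K$ by (5), whatever $y_t$ is. Thus both $z_t$ and $z_t^\circ$ take a gradient step on $g$, and they receive the same noise.

Convexity of $g$ and $U$, together with $\phi''\ge1$, gives

$$\begin{aligned}\langle\nabla g(z_t)-\nabla g(z_t^\circ),\zeta_t\rangle&\ge g(z_t)-g(z_t^\circ)-\langle\nabla g(z_t^\circ),\zeta_t\rangle\\&\ge K\big[w_t-w_0-\langle\nabla w(z_t^\circ),\zeta_t\rangle\big]\ge\tfrac\nu2\|\zeta_t\|^2.\end{aligned}$$

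Since $g$ is convex and $1$-smooth, cocoercivity yields $\|\zeta_{t+1}\|^2\le(1-\nu/2)\|\zeta_t\|^2$. After $\lceil2D\ln\kappa\rceil$ rounds of the phase, (3) gives $\nu\|\zeta_t\|^2/K\le16\kappa^{-1/2}$. From then on,

$$w_t\le w_0+\sqrt{26\nu w_0/K}\,\|\zeta_t\|+\frac{13\nu}{2K}\|\zeta_t\|^2=w_0+o(1).$$

Finally, $N_k\ge\kappa^{1/8}PD/1000$, so $\lceil2D\ln\kappa\rceil\le10^{-6}N_k$. ∎

**Lemma 5.** *The driven run satisfies $f(x_{T_*})\ge K\lambda(0.96n-3.01)$.*

*Proof.* Let $\bar u_j(t)\in[0,1]$ be the fraction of phase $j$ completed before round $t$. We prove by induction on $t\in[0,T_*]$ that $|u_j(t)-\bar u_j(t)|\le0.01$ for $1\le j\le n$. At $t=0$ both terms vanish.

Suppose that the bound holds at a round of phase $k$. Since $A_{j+1}-A_j=5u_j-3-u_{j+1}$,

$$A_{j+1}-A_j\ \begin{cases}\ge0.94,&j<k,\\ \le2.06,&j=k,\\ \le-2.94,&j>k.\end{cases}$$

In $\Psi_{k\bmod2}$, entry $k$ is unpenalized and entry $k+1$, if present, is penalized by $3$. So entry $k$ exceeds all others by at least $0.88$. By (5), $\nabla_uG=\nabla A_k$ in a good round.

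In the other function $\Psi_q$, entry $k+1$, if present, is unpenalized and exceeds all later entries by at least $2.94$. So in every round of the phase, $\nabla_uG$ is a convex combination of the $\nabla A_j$ with $j\le k+1$. In particular, $|\partial_{u_j}G|\le4$ for all $j$, and $\partial_{u_j}G=0$ for $j>k+1$.

In this round, $u_j-\bar u_j$ changes by

$$-mu_j-\frac{\partial_{u_j}G+\mathbf 1[j=k]}{N_j}.$$

Over all rounds so far, the first term contributes at most $2mT_*=o(1)$ in absolute value. By Lemma 4, the second contributes:

- nothing in phases $k\le j-2$;
- at most $4\cdot10^{-6}N_{j-1}/N_j=0.004$ in phase $j-1$;
- at most $5\cdot10^{-6}$ in phase $j$;
- at most $4\sum_{k>j}N_k/N_j\le4/999$ in later phases.

The total is below $0.01$, which closes the induction.

At time $T_*$ all $\bar u_j$ equal $1$, so $A_n\ge0.96n-0.01$. The claim follows from $G\ge\Psi_0\ge A_n-3$ and $h\ge0$. ∎

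### A.3 Finitely Many Clients

By Lemma 2, the map $x\mapsto x-\nabla f(x)$ fixes $0$ and is a $(1-m)$-contraction. The noise in (7) has norm at most $2K$. So every actual run stays in the ball of radius $B=2K/m$. The ideal runs above do too, because they are bounded as $t\to-\infty$. On this ball, $f$ is $B$-Lipschitz and lies in $[0,B^2]$.

Suppose that the $H$ counts before time $T$ in an actual run equal the $H$ counts before time $t$ in one of these ideal runs, and are at most $K\sqrt\kappa$. With probability at least $1-H^2K^2\kappa/d$, the coordinates sampled in these rounds are all distinct.

On that event, a signed injection of coordinates maps the actual noise vectors of these rounds to the ideal ones. It preserves $f$ and commutes with the gradient step. The two endpoints are then within distance $2B(1-m)^H$. Therefore

$$\mathbb E\big|f(x_T^{\rm actual})-f(x_t^{\rm ideal})\big|\le2B^2(1-m)^H+\frac{B^2H^2K^2\kappa}{d}.\tag{9}$$

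Choose $H\ge T_*$, and then $d$, so that the right side is at most $K/\sqrt\kappa$.

**Part (a).** For $K\le K'\le K\sqrt\kappa$, combine Lemma 3, (9) and $\Delta=\varepsilon f/(4K)$. For larger $K'$, Proposition 2(a) gives $\mathcal E(K')\le4\gamma\sigma^2/K'\le4\varepsilon/\sqrt\kappa$.

**Part (b).** The word consists of $H-T_*$ counts $K$ followed by the pattern. Lemma 5 and (9) give

$$\mathbb E\Delta(\theta_T)\ge\frac\varepsilon4\big[\lambda(0.96n-3.01)-\kappa^{-1/2}\big]\ge c_\delta\,\varepsilon\ln\kappa .$$

**Part (c).** The first claim holds by construction. We always have $\|z_{t+1}\|\le\|z_t\|+2K$. If $\|z_t\|\ge2K/\nu$, then $w_t\ge1$ and $p_t\ge1$, so $\|z_{t+1}\|\le(1-\nu)\|z_t\|+2K\le\|z_t\|$. Hence $\|z_t\|\le4K/\nu$ for all $t$. It follows that

$$\|\nabla f(x_t)\|\le mB+26\nu\|z_t\|+4\Big(K\lambda\sum_jN_j^{-1}\Big)^{1/2}=O(K).$$

Since $\nabla F=\frac{\sigma}{2K}\nabla f$, the client gradients are $O(\sigma)$. ∎

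## B Proof of Proposition 2

Let $g_t$ be the averaged gradient in (2), and put

$$a_t=\mathbb E\Delta(\theta_t),\qquad r_t=\mathbb E\|\theta_t-\theta^*\|^2,\qquad v_t=\mathbb E\|g_t-\nabla F(\theta_t)\|^2 .$$

Convexity and smoothness give the standard inequalities

$$\frac1M\sum_i\|\nabla F_i(\theta)-\nabla F_i(\theta^*)\|^2\le2L\Delta(\theta),\tag{10}$$

$$\Delta(\theta)\le2\Delta(\theta')+L\|\theta-\theta'\|^2.\tag{11}$$

By (10), $v_t\le(2\sigma^2+4La_t)/K$.

Let $\vartheta$ be any point determined before the sampling in round $t$. The exact step $\theta^+=\theta_t-\gamma\nabla F(\theta_t)$ satisfies

$$\|\theta^+-\vartheta\|^2\le(1-\gamma\mu)\|\theta_t-\vartheta\|^2-2\gamma\big(F(\theta^+)-F(\vartheta)\big).$$

The noise adds $\gamma^2v_t$ to the expected squared distance, and at most $L\gamma^2v_t/2$ to the expected loss. Hence

$$\mathbb E\|\theta_{t+1}-\vartheta\|^2+2\gamma\big(a_{t+1}-\mathbb E\Delta(\vartheta)\big)\le(1-\gamma\mu)\mathbb E\|\theta_t-\vartheta\|^2+2\gamma^2v_t.\tag{12}$$

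**Part (b).** Take $\vartheta=\theta^*$ and put $\Lambda_t=r_t+2\gamma a_t$. Since $\gamma L\le1/8$,

$$\Lambda_{t+1}\le(1-\gamma\mu)r_t+\gamma a_t+4\gamma\varepsilon .$$

The right side is at most $(1-\gamma\mu)\Lambda_t+4\gamma\varepsilon$, and also at most $\Lambda_t-\gamma a_t+4\gamma\varepsilon$. Therefore

$$\limsup_t\Lambda_t\le\frac{4\varepsilon}\mu,\qquad \frac1k\sum_{t=s}^{s+k-1}a_t\le\frac{\Lambda_s}{\gamma k}+4\varepsilon.\tag{13}$$

This proves (b).

**Part (a).** By cocoercivity and strong convexity, the mean squared distance between two runs with the same samples contracts by a factor $1-\gamma\mu$ per round. For a constant count, the law of $\theta_t$ therefore converges in the 2-Wasserstein metric. So $a_t$ converges, and by (b) its limit is at most $4\varepsilon$.

For the lower bound, we have

$$\langle\nabla F(\theta),\theta-\theta^*\rangle\le\sqrt{2L\Delta(\theta)}\sqrt{2\Delta(\theta)/\mu}=2\sqrt\kappa\,\Delta(\theta).$$

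Expanding $r_{t+1}$ then gives $\gamma^2\mathbb E\|g_t\|^2\le r_{t+1}-r_t+4\gamma\sqrt\kappa\,a_t$. Evaluating the same sample at $\theta^*$ and using (10) gives $\sigma^2/K\le2\mathbb E\|g_t\|^2+4La_t$. Together,

$$\varepsilon\le\frac{2(r_{t+1}-r_t)}\gamma+9\sqrt\kappa\,a_t.$$

Average over $t$ and use that $r_t$ is bounded.

**Part (c).** Let $k_0=\lceil1/(\gamma L)\rceil$ and $k_1=\lceil1/(\gamma\mu)\rceil$, so that $k_1/k_0\le2\kappa$. For $T\ge k_1$, put

$$V=\max_{T-k_1\le t<T}v_t,\qquad \bar a_k=\frac1k\sum_{t=T-k+1}^Ta_t.$$

For $1\le k\le k_1$, summing (12) with $\vartheta=\theta_{T-k}$ gives

$$\mathbb E\|\theta_T-\theta_{T-k}\|^2+2\gamma k(\bar a_k-a_{T-k})\le2\gamma^2kV.\tag{14}$$

Thus $a_{T-k}\ge\bar a_k-\gamma V$, which implies $\bar a_k\le\bar a_{k+1}+\gamma V/(k+1)$. Summing over $k_0\le k<k_1$ yields $\bar a_{k_0}\le\bar a_{k_1}+\gamma V\ln2\kappa$.

Choose $0\le k<k_0$ with $a_{T-k}\le\bar a_{k_0}$. Since $\gamma Lk\le1$, inequalities (11) and (14) give

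$$a_T\le4a_{T-k}+2\gamma V\le4\bar a_{k_1}+7\gamma V\ln2\kappa .$$

By (13), $\mathcal E=\mathcal E(\mathbf K)$ is finite and $\limsup_T\bar a_{k_1}\le8\varepsilon$. Hence

$$\mathcal E\le32\varepsilon+7\ln(2\kappa)\big(2\varepsilon+4\gamma L\mathcal E/K\big).$$

The coefficient of $\mathcal E$ on the right is at most $1/2$. So $\mathcal E\le64\varepsilon+28\varepsilon\ln2\kappa\le121\,\varepsilon\ln2\kappa$. ∎

## C Proof of Proposition 4

Use the instance of Proposition 1. Let $\hat\theta_t$ be the run with local steps and staleness, and let $\theta_t$ follow (2) with the same clients. By Appendix A.3, $\|\theta_t\|\le JB=\sigma/\mu$. Put $r=4\gamma\kappa^2\sigma(\tau+1)$, which is at most $\sigma/\mu$. We show by induction that $\|\hat\theta_t-\theta_t\|\le r$.

Suppose that this holds up to time $t$. Then all global models so far have norm at most $2\sigma/\mu$. On the ball of radius $3\sigma/\mu$, client gradients have norm at most $4\kappa\sigma$. So each local path has length at most $4\gamma\kappa\sigma\le\sigma/\mu$ and stays in that ball. Each server step obeys the same length bound.

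Every gradient used in round $t$ is therefore evaluated within distance $4\gamma\kappa\sigma(\tau+1)$ of $\hat\theta_t$. Since each $\nabla F_i-\nabla F$ is constant,

$$\|\hat\theta_{t+1}-\theta_{t+1}\|\le(1-\gamma\mu)r+4\gamma^2L\kappa\sigma(\tau+1)=r .$$

The step-size condition gives $Lr^2\le\varepsilon/\kappa$. Applying (11) in both directions,

$$\tfrac12\Delta(\theta_t)-\frac{\varepsilon}{2\kappa}\le\Delta(\hat\theta_t)\le2\Delta(\theta_t)+\frac\varepsilon\kappa .$$

Parts (a) and (b) of Proposition 1 therefore carry over to $\hat\theta_t$. ∎
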